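# Concave Polynomial Programming with Fixed Degree and a Fixed Number of Constraints: Doubly Exponential Accuracy in Polynomially Many Arithmetic Operations

Claude

*Autonomous unpublished manuscript*

This paper gives a method for maximizing a concave polynomial in $n$ variables subject to $m$ concave polynomial inequalities, where $m$ and the degree are fixed. If the coefficients and some optimal solution are bounded by $R$, a point that is feasible and optimal to within $\varepsilon$ is found in $n^{O(1)}(\log\log(R/\varepsilon))^{m+2}$ exact arithmetic operations. Neither a definite Hessian nor a constraint qualification is assumed. Without constraints the exponent $m+2$ can be replaced by 1, and that dependence on $\varepsilon$ is best possible.

For rational data, polynomially many operations therefore decide exactly whether a given objective value can be attained. When the optimal solution is unique, they also decide which constraints are binding. The latter problem is shown to be equivalent, from degree four on, to finding the sign of an integer given by a straight-line program.

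## 1. Introduction

We study the arithmetic cost of solving

$$(P)\qquad \text{Maximize}_x\ F(x)\quad\text{subject to}\quad g(x)\ge 0,$$

where $F$ and $g=(g_1,\dots,g_m)$ are polynomials of degree at most $d$, concave on all of $E^n$. Throughout, $d\ge2$ and $m$ are fixed and $n$ is arbitrary. An *operation* is an exact addition, subtraction, multiplication, division or comparison of real numbers. The only built-in constants are 0 and 1.

**Theorem (Main):** Fix $d$ and $m$, and let $R\ge4$ and $0<\varepsilon<1$ be given. Assume that the coefficient vectors of $F$ and the $g_i$ have norm at most $R$, and that some feasible point has norm at most $R$. Then in

$$n^{O(1)}\bigl(\log\log(R/\varepsilon)\bigr)^{m+2}$$

operations one can compute a point $x$ with $g_i(x)\ge-\varepsilon$ for all $i$, and with $F(x)\ge F(\bar x)-\varepsilon$ for every feasible $\bar x$ of norm at most $R$. For $m=0$, $n^{O(1)}\log\log(R/\varepsilon)$ operations suffice.

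The first reason for wanting such a bound comes from parametric programming. Geoffrion [5] maximizes $\alpha f_1+(1-\alpha)f_2$ by following the Kuhn-Tucker conditions as $\alpha$ varies. His procedure starts from exact knowledge of the binding constraints, and it assumes negative definite Hessians and independent binding gradients. Even then a slack can be positive and doubly exponentially small in $n$, far beyond the reach of polynomially many steps of a linearly convergent method. For programs of the form $(P)$ we find the binding constraints at any one rational $\alpha$ in polynomially many operations, assuming only that the optimal solution is unique.

The second reason is a question left open by Slot, Steurer and Wiedmer [16]. They show that a convex polynomial can be minimized approximately over a polyhedron in polynomial time, and they list the complexity of the exact decision problem as unknown from degree four on. For fixed $d$ and $m$ we place that problem in $\mathrm P^{\mathrm{PosSLP}}$, the class of problems decidable in polynomially many operations [1]. The constraints may be nonlinear.

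Earlier general methods are of two kinds. Ellipsoid and interior point methods [7, 10] cost a polynomial in $n$ and $\log(1/\varepsilon)$. Renegar's algebraic methods [11, 13] have the dependence $\log\log(1/\varepsilon)$ but are exponential in $n$. Quadratic data are special: a fixed number of quadratic conditions can be handled exactly in polynomial time [2, 6], and Ye [18] obtained a doubly logarithmic bound for a quadratic on a ball. Newton's method has given membership in $\mathrm P^{\mathrm{PosSLP}}$ for probabilistic polynomial systems [4]. Deflation [9] restores its quadratic convergence at a singular solution, but only in a neighborhood that depends on the instance. To our knowledge, no bound polynomial in both $n$ and $\log\log(1/\varepsilon)$ was known for general concave quartics, even without constraints.

Our approach follows the level sets as they shrink to the optimum. The logarithm of their volume is nearly concave in the number of digits gained. Hence, apart from polynomially many exceptional levels, the objective is close to a weighted homogeneous polynomial, and a Newton iteration crosses each stretch between exceptional levels in logarithmically many steps. Crossing straight stretches of a path quickly is an idea of Vavasis and Ye [17]. Weighted homogeneous models of convex functions appear in harmonic analysis [3, 15].

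The bounds count operations, not bits, and they are exponential in $m$. Concavity is assumed and is not verified.

Section 2 states and justifies a Basic Procedure for $m=0$. Section 3 adds the constraints, and Section 4 treats exact questions.

### 1.1 Preliminaries

Logarithms are to base 2, and $\mathbb B$ is the Euclidean unit ball. We write $\|\cdot\|$ for the Euclidean norm of the coefficients of a polynomial, matrix or affine map. The letter $c$ denotes a positive constant depending only on $d$ and $m$. The letter $C$ denotes a constant, at least 1, whose *logarithm* is bounded by a polynomial in $n$ depending only on $d$. Both may change from one occurrence to the next. Thus $C^n$ is again a $C$, and $\|q\|$ is within a factor $C$ of $\max_{\mathbb B}|q|$.

The following fact is standard; see [3].

**Lemma (Growth):** Let $p$ be a convex polynomial of degree at most $d$ with minimum $p(0)=0$, and let $p_k$ be its homogeneous part of degree $k$. Then $p(h)\le\sum_{k=2}^d|p_k(h)|\le c\,p(h)$. Consequently

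$$t^2p(h)/c\le p(th)\le c|t|^dp(h)\qquad(|t|\ge1).\tag{1}$$

*Proof:* The polynomial $t\mapsto p(th)$ has coefficients $p_k(h)$, and its maximum modulus on $[0,1]$ is $p(h)$. All norms on univariate polynomials of degree at most $d$ are equivalent. Applying the result at $h$ and at $th$ gives (1). ∎

We also use three known tools.

**(T1)** Gaussian elimination with complete pivoting factors any nonsingular matrix as $A\,\mathrm{diag}(\sigma)B$, where all $\sigma_j>0$ and $A,B,A^{-1},B^{-1}$ have norm at most $C$.

**(T2)** In time polynomial in $n$ and $k$, a convex function given by an oracle can be minimized over $2^k\mathbb B$ to within $2^{-k}$. Further, let a convex body given by a weak separation oracle lie in $2^k\mathbb B$ and contain a ball of radius $2^{-k}$. In such time one can find an ellipsoid that contains the body and whose concentric contraction by $(n+1)\sqrt n$ lies in the body [7, Theorems 4.3.13 and 4.6.1].

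**(T3)** Let $\xi\ne0$ be the only real number satisfying a first-order formula in $k$ variables. Suppose the formula has a fixed number of quantifier blocks and a fixed number of integer polynomials of fixed degree, with coefficients of at most $L$ bits. Then $\bigl|\log|\xi|\bigr|\le L\,2^{k^{O(1)}}$. This follows from the bounds for quantifier elimination [12] and Cauchy's bound on roots.

## 2. The Basic Procedure

In this section there are no constraints, and it is convenient to minimize a convex function.

### 2.1 Assumptions

*Condition 1:* $f$ is a strictly convex polynomial of degree at most $d$.

*Condition 2:* $f(0)=0$, $\|f\|\le C$, and $f\ge\frac12$ on the unit sphere.

Put $\Lambda=d!$. Given an integer $S\ge2$, we shall minimize $f$ to within $C2^{-\Lambda S}$ in $n^{O(1)}\log S$ operations.

This implies the Main Theorem for $m=0$, by a variant of the deformation in [5]. Enlarge $d$ so that it is even and exceeds the degree of $F$. Put $\eta=\varepsilon/(2R^d)$, $b=2(n+1)^dR/\eta$, and

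$$f(y)=|y|^d-\frac{F(by)-F(0)}{\eta b^d}.$$

The last term has modulus at most $\frac12$ on $\mathbb B$, so both conditions hold. If $y$ minimizes $f$ to within $\varepsilon/(2\eta b^d)$, then $x=by$ maximizes $F(x)-\eta|x|^d$ to within $\varepsilon/2$, and hence has the required property. A sufficient $S=n^{O(1)}+O(\log(R/\varepsilon))$ is found by repeated squaring.

**Levels and frames.** Let $x^*$ minimize $f$. For a real *level* $s$ put

$$p(h)=f(x^*+h)-f(x^*),\qquad K(s)=\{h:p(h)\le2^{-\Lambda s}\}.$$

Each $K(s)$ is a convex body, and $-K(s)\subset cK(s)$ by (1).

A *frame* is a pair $(x,T)$ with $T$ nonsingular. Its *polynomial* at level $s$ is

$$q(y)=2^{\Lambda s}\bigl(f(x+Ty)-f(x)\bigr).$$

The frame is *$\Gamma$-round* at level $s$ if

$$|T^{-1}(x-x^*)|\le\Gamma,\qquad \Gamma^{-1}\mathbb B\subset T^{-1}K(s)\subset\Gamma\mathbb B.$$

"Round" means $C$-round, and a matrix $T$ is called round if $(x^*,T)$ is. Round matrices exist at every level, by John's theorem applied to $K(s)-K(s)$. If $T$ and $T'$ are round at the same level, then $\|T'^{-1}T\|\le C$. We need two more facts.

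**(R1)** If $(x,T)$ is round at level $s$, then $f(x)-f(x^*)\le C2^{-\Lambda s}$. Moreover, the polynomial of $(x^*,T)$ has norm at most $C$ and is at least $1/C$ on the unit sphere. These assertions follow from (1).

**(R2)** If $\|q\|\le C$ and $q\ge1/C$ on the unit sphere, the frame is round. Indeed, $q$ is convex and $q(0)=0$, so its minimizer lies in $\mathbb B$ and $q(y)\ge|y|/C$ outside $\mathbb B$. Also $q$ has Lipschitz constant $C$ on $2\mathbb B$.

**Weights.** A *weight vector* $w$ has entries in $\{\Lambda/2,\Lambda/3,\dots,\Lambda/d\}$. The monomial $\prod y_j^{a_j}$ has the integer weight $\sum a_jw_j$. We write $q_-$, $q_0$, $q_+$ for the parts of a polynomial made of the nonconstant monomials of weight less than, equal to, and greater than $\Lambda$.

Put $D_t=\mathrm{diag}(2^{-tw_j})$. *Dilation by $t$* replaces the frame $(x,T)$ at level $s$ by $(x,TD_t)$ at level $s+t$. It multiplies each coefficient of weight $k$ by

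$$2^{(\Lambda-k)t}.\tag{2}$$

Thus a long dilation is possible when $q_-$ is very small.

**Newton steps.** Let $\mathcal Y$ be the space of affine maps $Y:E^n\to E^n$ whose $i$-th component involves only a constant and variables $y_j$ with $w_j<w_i$. The maps $I+Y$, $Y\in\mathcal Y$, form a group under composition. Write

$$(Yq)(y)=\nabla q(y)\cdot Y(y),\qquad q^Y(y)=q(y+Y(y))-q(Y(0)).$$

A *Newton step* chooses $Y\in\mathcal Y$ to minimize $\|q_-+(Yq)_-\|$, which is a linear least squares problem. It then replaces the map $y\mapsto x+Ty$ by $y\mapsto x+T(y+Y(y))$. The new frame has polynomial $q^Y$.

### 2.2 Statement of the Basic Procedure

The constants $\Gamma_0$ and $C_1$ are specified in Theorem 1 and Corollary 3.1. The integer $\ell_0\ge2$ is polynomial in $n$, and is so large that $2^{\ell_0}$ exceeds each of the finitely many constants $C$ arising below. We put $W=8\Lambda\ell_0$. None of the constants $C$ depends on $\ell_0$ or $W$.

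*Step 1:* Put $s=0$ and take the frame $(0,I)$.

*Step 2:* If $s\ge S$, terminate. Otherwise compute $\Gamma_0$-round frames $(x_-,T_-)$, $(x_0,T_0)$, $(x_+,T_+)$ at levels $s-W$, $s$, $s+W$. Factor $T_-^{-1}T_+=A\,\mathrm{diag}(\sigma)B$ by (T1). Choose the weight vector that minimizes each $|\log\sigma_j+2Ww_j|$, and put $T=T_-AD_W$. Test whether $T_0^{-1}T$, $T_+^{-1}TD_W$ and their inverses have norm at most $C_1$. If not, go to Step 4. If so, adopt the frame $(x_+,T)$, put $\ell=\ell_0$, and go to Step 3.

*Step 3:* Make two Newton steps, and then proceed as follows.

- If $\|q_-\|\le2^{-6\Lambda\ell}$, double $\ell$.
- If this fails and $\ell>\ell_0$, halve $\ell$.
- If it fails and $\ell=\ell_0$, go to Step 4.

In the first two cases, dilate by the new $\ell$. Terminate if $s\ge S$, and otherwise repeat Step 3.

*Step 4:* Compute and adopt a $\Gamma_0$-round frame at level $s+1$. Increase $s$ by 1 and return to Step 2.

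The output is the point $x$ of the last frame.

**Theorem (Basic):** Under Conditions 1 and 2:

(i) Every adopted frame is round at its level. Hence the output minimizes $f$ to within $C2^{-\Lambda S}$.

(ii) Step 3 is executed at most $c\log S$ times in succession.

(iii) Step 4 is executed at most $2n\Lambda W^2$ times.

(iv) The procedure uses $n^{O(1)}\log S$ operations.

### 2.3 Theoretical Development

We first show that moving a short distance is cheap, and that it removes any accumulated loss of roundness.

**Theorem 1 (Short Steps):** There is a constant $\Gamma_0\le C$ with the following property. From a $\Gamma$-round frame at an integer level $s$, a $\Gamma_0$-round frame at an integer level $s'$ can be computed in a number of operations polynomial in $n$, $\log\Gamma$ and $|s-s'|$.

*Proof:* Work in the coordinates $y$ of the given frame, and put $\tau=2^{\Lambda(s-s')}$. By (T2), find $\hat y$ minimizing $q$ to within $\tau$. The body $\{y:q(y)\le q(\hat y)+\tau\}$ corresponds to a set lying between $x^*+K(s')$ and $x^*+2K(s')$. Its inner and outer radii have logarithms of polynomial size, so (T2) provides an approximating ellipsoid. The oracles are obtained by evaluating $q$ and $\nabla q$ and extracting polynomially many bits by comparisons.

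Factor the matrix of the ellipsoid by elimination, replacing square roots by nearby powers of 2. Since $K(s')\subset K(s')-K(s')\subset cK(s')$, this factor and the point $\hat y$ give a frame whose roundness depends only on $n$ and $d$. ∎

The next result controls the whole family of level sets. The interpolation in its proof is the convexity argument of Kempf and Ness [8].

**Theorem 2 (Concavity):** Let $v(s)=\log\operatorname{vol}K(s)$. There is a concave function $\bar v$ on the real line, with slopes in $[-n\Lambda,0]$, such that $v\le\bar v\le v+\log C$.

*Proof:* Let $T_-$ and $T_+$ be round at levels $s_-<s_+$, and factor $T_-^{-1}T_+=A\,\mathrm{diag}(\sigma)B$. For $0\le\tau\le1$ put

$$s(\tau)=(1-\tau)s_-+\tau s_+,\qquad T(\tau)=T_-A\,\mathrm{diag}(\sigma_j^\tau).$$

Then $T(0)$ and $T(1)$ are round at levels $s_-$ and $s_+$. Every coefficient of $2^{\Lambda s(\tau)}p(T(\tau)y)$ is a constant times an exponential function of $\tau$. It is bounded by $C$ at both ends, by (R1), and therefore throughout. Hence

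$$T(\tau)\mathbb B\subset C\,K(s(\tau)).\tag{3}$$

Since $\log|\det T(\tau)|$ is affine in $\tau$, we obtain

$$v(s(\tau))\ge(1-\tau)v(s_-)+\tau v(s_+)-\log C.$$

So the concave envelope $\bar v$ lies within $\log C$ of $v$. Convexity gives $2^{-\Lambda t}K(s)\subset K(s+t)\subset K(s)$ for $t\ge0$. A slope of $\bar v$ outside $[-n\Lambda,0]$ would thus make $\bar v-v$ unbounded. ∎

Call an integer level $s$ *straight* if the right derivative of $\bar v$ falls by at most $1/W$ from $s-W$ to $s+W$.

**Corollary 2.1:** At most $2n\Lambda W^2$ integer levels are not straight.

*Proof:* The sum over all integers $s$ of $\bar v'(s-W)-\bar v'(s+W)$ is at most $2Wn\Lambda$. ∎

**Theorem 3 (Straight Levels):** Let $s$ be straight, and construct $w$ and $T$ as in Step 2. Then $TD_t$ is round at level $s+t$ for all $|t|\le W$.

*Proof:* Use the notation of the last proof, with $s_\pm=s\pm W$. On this interval $\bar v$ exceeds its chord by at most 2, so

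$$\operatorname{vol}K(s(\tau))\le C|\det T(\tau)|.$$

A convex body that contains $\mathbb B/C$ and has volume at most $C$ lies in $C\mathbb B$, because it contains the cone joining that ball to each of its points. With (3), this shows that $T(\tau)$ is round at level $s(\tau)$.

Let $a$ be column $j$ of $T_-A$. By (R1), $2^{\Lambda s(\tau)}p(\sigma_j^\tau a)$ lies between $1/C$ and $C$. By the Growth Lemma, each of the quantities

$$2^{\Lambda s(\tau)}\sigma_j^{k\tau}|p_k(a)|,\qquad 2\le k\le d,$$

is at most $C$ on $[0,1]$, and one of them is at least $1/C$ at $\tau=\frac12$. The logarithm of that one is affine in $\tau$, so its slope $2W\Lambda+k\log\sigma_j$ has modulus at most $\log C$. Hence $|\log\sigma_j+2Ww_j|\le\log C$. It follows that $TD_t$ differs from $T((t+W)/2W)$ by a diagonal factor with entries between $1/C$ and $C$. ∎

**Corollary 3.1:** The constant $C_1$ can be chosen so that the test of Step 2 succeeds at every straight level. Whenever the test succeeds, the polynomial of the adopted frame satisfies

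$$\|q_0\|\le C_2,\qquad q_0\ge1/C_2\ \text{on the unit sphere},\qquad \|q_-\|+\|q_+\|\le C2^{-W},\tag{4}$$

for a constant $C_2\le C$.

*Proof:* The first assertion follows from Theorem 3. If the test succeeds, then $TD_{-W}$, $T$ and $TD_W$ are round at levels $s-W$, $s$ and $s+W$. So (R1) and (2) give (4) for the frame $(x^*,T)$. Since $|T^{-1}(x_+-x^*)|\le C2^{-W}$, replacing $x^*$ by $x_+$ changes the polynomial by at most $C2^{-W}$. ∎

Call $q$ *admissible* if $\|q_0\|\le2C_2$, $q_0\ge1/(2C_2)$ on the unit sphere, and both $\|q_-\|$ and $\|q_+\|$ are at most $2^{-\ell_0}$. By (R2), a frame with an admissible polynomial is round.

The Hessian of an admissible polynomial may be singular. The least squares problem of the Newton step is nevertheless well conditioned.

**Theorem 4 (Newton Steps):** There is a constant $e_0=1/C$ with the following property. Let $q$ be admissible, and put

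$$r=\|q_-\|,\qquad \rho(q)=\min\{\|(q^Y)_-\|:Y\in\mathcal Y,\ \|Y\|\le e_0\}.$$

Then every minimizer $Y^*$ has norm at most $Cr$. The Newton step $Y$ is unique and satisfies

$$\|Y\|\le Cr,\qquad \|(q^Y)_-\|\le\rho(q)+Cr^2.$$

*Proof:* We first show that $\|Yq_0\|\ge1/C$ whenever $Y\in\mathcal Y$ and $\|Y\|=1$. Since $q_0(D_ty)=2^{-\Lambda t}q_0(y)$ and all $w_j\le\Lambda/2$, we have $q_0(y)\ge|y|^2/C$ for $|y|\ge1$.

Choose $y(0)\in\mathbb B$ with $|Y(y(0))|\ge1/C$, and solve $\dot y=Y(y)$. There are fewer than $d$ distinct weights, so $y(t)$ is a polynomial in $t$ of degree less than $d$, with coefficients at most $C$. Its linear coefficient has norm at least $1/C$. By equivalence of norms, $\max_{[0,\tau]}|y(t)|\ge\tau/C$ for every $\tau>0$. Thus for some $t\le C$,

$$1\le q_0(y(t))-q_0(y(0))=\int_0^t(Yq_0)(y(t'))\,dt'\le C\|Yq_0\|.$$

The polynomial $Yq_0$ has no constant term, and all its monomials have weight less than $\Lambda$. It therefore differs from $(Yq)_-$ by at most $C2^{-\ell_0}\|Y\|$. So the linear map $JY=(Yq)_-$ satisfies $\|JY\|\ge\|Y\|/C$.

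For $\|Y\|\le1$, Taylor's formula gives

$$\|(q^Y)_--q_--JY\|\le C\|Y\|^2.$$

Choose $e_0$ so that $\|(q^Y)_--q_-\|\ge\|Y\|/C$ when $\|Y\|\le e_0$. Since $\rho(q)\le r$, this gives $\|Y^*\|\le Cr$.

For the Newton step, $JY$ is an orthogonal projection of $-q_-$, so $\|Y\|\le Cr$. Finally,

$$\|q_-+JY\|\le\|q_-+JY^*\|\le\rho(q)+Cr^2,$$

and Taylor's formula completes the proof. ∎

**Corollary 4.1:** A Newton step between admissible polynomials leaves $\rho$ unchanged. Dilation by $t\ge0$ multiplies $\rho$ by at least $2^t$.

*Proof:* The Newton map $I+Y$, its inverse, and the minimizing maps before and after the step are all within $C2^{-\ell_0}$ of $I$. Their compositions are therefore within $e_0$ of $I$, which proves the first assertion.

Let $Y^*$ be a minimizer after the dilation. Then $Y=D_t\circ Y^*\circ D_{-t}$ belongs to $\mathcal Y$ and has no greater norm. Dilating $q^Y$ gives the minimizing polynomial, so $\|(q^Y)_-\|$ is at most $2^{-t}$ times the new value of $\rho$, by (2). ∎

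It remains to show that the Newton steps can stall only at an exceptional level.

**Theorem 5 (No Stalling):** Let $(x,T)$ be a frame at a straight level $s$. If its polynomial is admissible and $\|q_-\|\le2^{-2\Lambda\ell_0}$, then $\rho(q)\le C2^{-W}$.

*Proof:* Dilation by $\ell_0$ leaves $q$ admissible, so $(x,TD_{\ell_0})$ is round at level $s+\ell_0$. Theorem 3 supplies weights $w'$ and a matrix $T'$ such that $T'D'_t$ is round at level $s+t$ for $|t|\le W$. Put $M=T'^{-1}T$ and $b=T'^{-1}(x-x^*)$. Then $M$, $D'_{-\ell_0}MD_{\ell_0}$ and their inverses have norm at most $C$, and $|b|\le C2^{-\ell_0}$.

Comparing determinants gives $\sum w'_j=\sum w_j$, because these are integers and $2^{\ell_0}>C$. Some term in the expansion of $\det M$ has all its factors of modulus at least $1/C$. Permute the columns of $T'$ so that this is the diagonal term. Then $2^{\ell_0(w'_j-w_j)}\le C$, so $w'_j\le w_j$ for all $j$. Hence $w'=w$, and

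$$|M_{ij}|\le C2^{-\ell_0}\quad\text{whenever } w_i>w_j.$$

For each $j$ let $H=\{i:w_i>w_j\}$. The matrix $M$ is nearly block triangular with respect to $H$ and its complement, so $\|M_{HH}^{-1}\|\le C$. Define $Y\in\mathcal Y$ to have constant term $-M^{-1}b$, and to have $-M_{HH}^{-1}M_{Hj}$ in the rows $H$ of column $j$. Then $\|Y\|\le C2^{-\ell_0}\le e_0$, and

$$b+M(y+Y(y))=Gy,$$

where $\|G\|\le C$ and $G_{ij}=0$ whenever $w_i>w_j$.

Thus $q^Y(y)=q'(Gy)$, where $q'$ is the polynomial of $(x^*,T')$. Substituting $Gy$ never lowers a weight, so $\|(q^Y)_-\|\le C\|q'_-\|$. Since $T'D_W$ is round at level $s+W$, (R1) and (2) give $\|q'_-\|\le C2^{-W}$. ∎

*Proof (Basic Theorem):* The frame of Step 1 is round by (R2), and the frames of Step 4 are round by Theorem 1. We show by induction that during a run of Step 3 all polynomials are admissible, and that each execution begins with

$$r=\|q_-\|\le2^{-2\Lambda\ell}.\tag{5}$$

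This holds initially by (4). By Theorem 4 and Corollary 4.1, two Newton steps leave

$$\|q_-\|\le2\rho+Cr^4\le3r.\tag{6}$$

If $\ell$ is doubled, the dilation leaves $\|q_-\|\le2^{-6\Lambda\ell+2\Lambda\ell}$, in terms of the old $\ell$. If it is halved, the dilation leaves $\|q_-\|\le3\cdot2^{-2\Lambda\ell+\Lambda\ell/2}\le2^{-\Lambda\ell}$. In both cases (5) is restored.

The substitution $y+Y(y)$ adds to a monomial only terms of lower weight. A Newton step therefore changes $q_0+q_+$ by at most $C\|Y\|\,\|q_+\|\le\|q_+\|/10$. A dilation fixes $q_0$ and divides $\|q_+\|$ by at least 4. So throughout the run, both $\|q_+\|$ and the total change in $q_0$ are at most $C2^{-W}$. This proves admissibility, and (i) follows.

For (ii), put $z=\log(1/\rho)$, which may be infinite. By Corollary 4.1 it never increases during a run, and by (5) it is at least 1. When the test in Step 3 fails, (5) and (6) give

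$$\rho\ge2^{-7\Lambda\ell}.\tag{7}$$

The ensuing dilation by $\ell/2$ then lowers $z$ by at least $z/(14\Lambda)$. At the first halving, $\ell\le S$ and so $z\le7\Lambda S$. Hence there are at most $c\log S$ halvings. The doublings exceed the halvings in number by at most $\log(2S)$.

For (iii), observe that Step 4 is entered only at a level that is not straight. If it is entered from Step 2, this is Corollary 3.1. If it is entered from Step 3, then (7) gives $\rho\ge2^{-7\Lambda\ell_0}>C2^{-W}$, and Theorem 5 applies. Step 4 raises the level, so Corollary 2.1 gives the bound.

Finally, each execution of a step takes $n^{O(1)}$ operations, if the numbers $2^{-\ell}$ are kept in a table built by repeated squaring. So (ii) and (iii) imply (iv). ∎

*Remark:* The dependence on $\varepsilon$ is optimal, by an argument of the kind used in [11]. Take $F(x)=8x-x^4$ and $R=16$. After $k$ operations, every computed number is a quotient of integer polynomials in $\varepsilon$ whose coefficients have absolute sum at most $H=2^{2^{O(k)}}$. If $\varepsilon<H^{-c}$ and such a number lies in $[1,2]$, it is within $\sqrt\varepsilon$ of the ratio of the two lowest-order coefficients. By Liouville's inequality, that ratio is at least $1/(cH^3)$ away from the maximizer $2^{1/3}$. Hence $k$ must be at least of order $\log\log(1/\varepsilon)$.

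## 3. Constraints

We find the dual variables roughly by induction on $m$. We then refine them by linearizing the constraints inside the Lagrangian, as in Robinson [14]. No useful lower bound on the independence of the gradients is available, so each refinement tries several step lengths.

Let $\varphi_0,\dots,\varphi_m$ be convex polynomials of degree at most $d$ in $n$ variables. For $u\ge0$ put

$$L(z,u)=\varphi_0(z)+\sum_{i=1}^m u_i\varphi_i(z),\qquad \psi(u)=\min_zL(z,u),$$

and let $z(u)$ be the minimizer.

**Theorem 6 (Dual Variables):** Let $Q\ge n+4$ and $\|\varphi_i\|\le Q$ for all $i$. Assume that $\varphi_0$ is strongly convex and $\psi$ is strongly concave, both with modulus $1/Q$. Then the maximizer $u^*$ of $\psi$ on a given box $V\subset[1/Q,Q]^m$ can be computed to within $1/Q$ in $n^{O(1)}(\log\log Q)^{m+2}$ operations.

*Proof:* Put $\lambda=\log\log Q$. Replacing $Q$ by a fixed power is harmless, so the theorem gives any accuracy $Q^{-c}$. On $[0,2Q]^m$, both $z(u)$ and $\psi(u)$ are bounded by $Q^c$ and have Lipschitz constant $Q^c$. By Section 2, they can be computed to any accuracy $Q^{-c}$ in $n^{O(1)}\lambda$ operations.

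We use induction on $m$. Fixing one $u_i$ absorbs $u_i\varphi_i$ into $\varphi_0$, so we can maximize $\psi$ on every facet of $V$. Below we construct one further candidate, which is accurate if $u^*$ is interior to $V$. We project it onto $V$ and return the candidate with the largest computed value of $\psi$. In the analysis we may thus assume that $u^*$ is interior. Then $\varphi_i(z^*)=\partial_i\psi(u^*)=0$ for $i\ge1$, where $z^*=z(u^*)$.

*Rough location.* Let $\gamma_0>0$ be a small constant depending on $d$ and $m$. The maximum of $\psi$ on the slice $u_i=t$ of $V$ is strongly concave in $t$, and is computable by induction. Comparing its values at $t$ and $(1+\gamma_0)t$ to accuracy $Q^{-c}$ establishes either $u_i^*>t$ or $u_i^*<(1+\gamma_0)t$. Bisection on a geometric grid therefore locates $u_i^*$ within a factor $(1+\gamma_0)^2$, using $O(\lambda)$ slices.

After rescaling the $\varphi_i$, we may assume $|u_i^*-1|\le3\gamma_0$ for all $i$. Let $U$ be the cube $|u_i-1|\le6\gamma_0$.

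*The dual gap.* Define

$$P_i(h)=\varphi_i(z^*+h)-\varphi_i(z^*)-\nabla\varphi_i(z^*)\cdot h,\qquad P=P_0+\sum_{i\ge1} u_i^*P_i,$$

$$a(\xi)=\sum_{i\ge1}\xi_i\nabla\varphi_i(z^*),\qquad N(\xi)=\max_h\,[-a(\xi)\cdot h-P(h)].$$

The function $N$ is convex and nonnegative, with $N(0)=0$. Substituting $h=cth'$ and using (1) gives

$$N(t\xi)\le ct^2N(\xi)\qquad(|t|\ge1).\tag{8}$$

For $u=u^*+\xi\in U$ and $\gamma_0$ small, $L(z^*+h,u)-\psi(u^*)$ differs from $a(\xi)\cdot h+P(h)$ by at most $P(h)/4$. Hence the gap $\delta=\psi(u^*)-\psi(u)$ is within a factor $c$ of $N(\xi)$. Moreover, $\hat h=z(u)-z^*$ satisfies $\frac34P(\hat h)\le-a(\xi)\cdot\hat h$. Therefore

$$P(\hat h)\le4\bigl[-a(\xi)\cdot\hat h-\tfrac12P(\hat h)\bigr]\le2N(2\xi)\le c\delta.$$

*One refinement.* Let $\bar\varphi_i$ be the linearization of $\varphi_i$ at $z(u)$. By convexity and (1),

$$0\le(\varphi_i-\bar\varphi_i)(z^*+h)\le P_i(h)+P_i(2\hat h-h)\le c\,(P(h)+\delta).$$

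Define the model

$$\tilde\psi(u')=\min_z\Bigl[L(z,u)+\sum_{i\ge1}(u_i'-u_i)\bar\varphi_i(z)\Bigr].$$

For $\gamma\le12\gamma_0$, let $U_\gamma$ be the box of points $u'\in U$ with all $|u'_i-u_i|\le\gamma$. For such $u'$, the bracket at $z=z^*+h$ differs from

$$\psi(u^*)+a(u'-u^*)\cdot h+P(h)$$

by at most $P(h)/2+c\gamma\delta$. Thus $\psi(u^*)-\tilde\psi(u')$ is within a factor $c$ of $N(u'-u^*)$, up to an additive $c\gamma\delta$. A maximizer of $\tilde\psi$ on $U_\gamma$ consequently has gap

$$\delta'\le c\Bigl(\gamma\delta+\min_{u'\in U_\gamma}N(u'-u^*)\Bigr),\tag{9}$$

with $c$ independent of $\gamma_0$.

A refinement tries the radii $\gamma=\min(12\gamma_0,2^{-2^j})$ for $j=0,1,\dots$, down to a suitable $Q^{-c}$. It keeps the best of the resulting points and $u$. The radius $12\gamma_0$ reaches $u^*$, so for small $\gamma_0$ each refinement divides $\delta$ by at least 3.

*The number of refinements.* By strong concavity, (8) and John's theorem, the set $\{N\le\delta\}$ is within a factor $c$ of an ellipsoid $E(\delta)$ centered at the origin. Let $a_j(\delta)$ be its ordered semi-axes. By (8), $a_j(t^2\delta)\ge t\,a_j(\delta)/c$ for $t\ge1$. Put

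$$\delta_j=\inf\{\delta:a_j(\delta)\ge1\},\qquad \Delta=\min_j|\log(\delta/\delta_j)|,\qquad\beta=2^{-\Delta/2}.$$

Then every semi-axis of $E(\delta)$ is either at most $c\beta$ or at least $1/(c\beta)$.

Suppose $\Delta$ exceeds a large constant. Split $\xi\in cE(\delta)$ orthogonally as $\xi_1+\xi_2$, along the short and the long axes. Then $|\xi_1|\le c\beta$ and $\xi_2\in c\beta E(\delta)$, so $N(\xi_2)\le c\beta\delta$.

The point $u^*+\xi_2=u-\xi_1$ is within $c\beta$ of $U$, and $U$ contains the cube of radius $3\gamma_0$ about $u^*$. Hence, for a suitable $c$, the point $u^*+(1-c\beta)\xi_2$ lies in $U$. Its distance from $u$ is at most $c\beta$. One of the listed radii reaches it and is at most $c\sqrt\beta$, unless the smallest radius reaches it. In the latter case (9) already gives the final accuracy. In the former case (9) gives

$$\delta'\le c\,2^{-\Delta/4}\delta.$$

So each refinement lowers $\log\delta$ by at least $\max(1,\Delta/4-c)$. Between consecutive values $\log\delta_j$, the distance from the previous value first grows geometrically, and then the distance to the next shrinks geometrically. There are $m$ such values, and the range to be covered has length $c\log Q$. Hence $O(\lambda)$ refinements suffice.

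*Implementation.* To maximize $\tilde\psi$ on $U_\gamma$, subtract $\nu|u'-u|^2/2$, where $\nu=Q^{-c}$, and enumerate the $3^m$ faces of the box. Let $H$ be the set of free coordinates of a face. The maximizer on its affine hull has $u_i'=u_i+\bar\varphi_i(z)/\nu$ for $i\in H$, where $z$ minimizes the strongly convex polynomial

$$L(z,u)+\sum_{i\notin H}(u_i'-u_i)\bar\varphi_i(z)+\frac1{2\nu}\sum_{i\in H}\bar\varphi_i(z)^2.$$

Compute $z$ by Section 2, project $u'$ onto $U_\gamma$, and admit all these points as candidates.

Let $\omega=Q^{-c}$ be the target gap. First choose $\nu$ much smaller than $\omega$. All the maps involved then have Lipschitz constants $Q^c$ on the relevant bounded sets. So the auxiliary problems can be solved accurately enough that $P(\hat h)\le c\delta$ persists while $\delta\ge\omega$, and that the total additive error over all refinements is below $\omega$. The preceding estimates therefore give a final gap of at most $c\omega$.

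The refinements make $O(\lambda^2)$ calls to Section 2, at a total cost of $n^{O(1)}\lambda^3$. With the $O(\lambda)$ calls for $m-1$, this gives $n^{O(1)}\lambda^{m+2}$. ∎

*Proof (Main Theorem):* The case $m=0$ was proved in Section 2. Otherwise put $z=(x,t)$ with $t\in E^m$, put $\eta=\varepsilon/(2R^2)$, and take

$$\varphi_0=-F(x)+\eta|x|^2+\frac{|t|^2}{2\kappa},\qquad\varphi_i=-g_i(x)-t_i.$$

Then $\psi$ is strongly concave with modulus $\kappa$. Let $u^\circ$ maximize it over $u\ge0$, and let $z(u^\circ)=(x^\circ,t^\circ)$. By the Kuhn-Tucker conditions,

$$t^\circ=\kappa u^\circ,\qquad g(x^\circ)\ge-t^\circ,\qquad\varphi_0(x^\circ,t^\circ)\le\varphi_0(\bar x,0)$$

for every feasible $\bar x$.

If $|\bar x|\le R$, it follows that $F(x^\circ)\ge F(\bar x)-\varepsilon/2$. Since $F(x)\le R+R|x|$ by concavity, it also follows that $|t^\circ|^2\le\kappa(nR/\varepsilon)^c$. Choose $\kappa$ to be a fixed power of $\varepsilon/(nR)$ so that $|t^\circ|\le\varepsilon/2$.

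The norms of $u^\circ$ and $x^\circ$, and the Lipschitz constants near them, are bounded by a fixed power of $nR/\varepsilon$. Let $Q$ be a sufficiently higher fixed power. By strong concavity, the maximizer of $\psi$ on $[1/Q,Q]^m$ is within $(nR/\varepsilon)^cQ^{-1/2}$ of $u^\circ$. Compute it by Theorem 6, and then compute the corresponding $z$. At its component $x$, the values of $F$ and the $g_i$ differ from those at $x^\circ$ by at most $\varepsilon/2$. ∎

The operation count of this algorithm does not depend on $(P)$ being feasible. Only the guarantee on its output does.

## 4. Exact Questions

PosSLP is the problem of deciding whether a straight-line program, starting from 1 and using $+,-,\times$, computes a positive integer. The decision problems with rational input that can be solved in polynomially many operations are exactly those in $\mathrm P^{\mathrm{PosSLP}}$ [1].

**Theorem 7 (Exact Decisions):** Fix $d$ and $m$, and let $(P)$ have rational data. Each of the following can be done in a number of operations polynomial in the length of the input.

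(i) Decide whether some $x$ satisfies $g(x)\ge0$ and $F(x)\ge0$.

(ii) If $(P)$ has a unique optimal solution $x^*$, find the sign of $G(x^*)$ for a given rational polynomial $G$ of fixed degree. In particular, find the binding constraints.

*Proof:* Call a positive number *moderate* if its logarithm has modulus at most $2^{\mathrm{poly}}$, where poly denotes a polynomial in the input length. For moderate $R$ and $\varepsilon$, the Main Theorem uses polynomially many operations. By (T3), a nonzero number defined from the data and from moderate powers of 2 has moderate modulus. Powers of 2 that bound such numbers are obtained by repeated squaring.

(i) If a solution exists, the least norm of a solution is zero or moderate. So we may adjoin a constraint $R_0^2-|x|^2\ge0$ with $R_0$ moderate. Put

$$\mu=\min_x\max\{-F(x),-g_1(x),\dots,-g_m(x),|x|^2-R_0^2\}.$$

The minimum is attained. If there is no solution, then $\mu>0$, and so $\mu$ exceeds a known moderate $\varepsilon$. Run the algorithm with these $m+2$ constraints and objective zero. Its output satisfies all of them to within $\varepsilon$ if and only if a solution exists.

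(ii) Choose a moderate $R$ that bounds the data and $|x^*|$, and such that either $G(x^*)=0$ or $|G(x^*)|\ge1/R$. Choose a moderate power $\tau$ of 2 such that $G$ varies by less than $1/(3R)$ on $x^*+\tau\mathbb B$. The convex function

$$\max\{F(x^*)-F(x),-g_1(x),\dots,-g_m(x)\}$$

vanishes at $x^*$ and, by uniqueness, is positive elsewhere. Its minimum $\mu$ on the sphere $|x-x^*|=\tau$ is moderate, by (T3), and it is at least $\mu$ outside that sphere. The output for a moderate $\varepsilon<\mu$ is therefore within $\tau$ of $x^*$. Evaluating $G$ there determines the sign of $G(x^*)$. ∎

If the binding gradients are independent, Cramer's rule expresses each dual variable as a quotient of polynomials of fixed degree in $x^*$. Part (ii) then also identifies the positive dual variables. Under the conditions of [5], these two sets of indices determine all the valid sets at the given parameter value [5, Corollary 1.2].

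The next result shows that the use of exact arithmetic in Theorem 7(ii) cannot be avoided, unless PosSLP is solvable in polynomial time.

**Theorem 8 (Hardness):** PosSLP reduces in polynomial time to deciding whether the constraint of $(P)$ is binding at the optimum. This holds even if $d=4$, $m=1$, the constraint is linear, and $\nabla^2F\preceq-\frac12I$ everywhere.

*Proof:* Replacing the computed integer $V$ by $2V-1$, assume $V\ne0$. By inserting multiplications by 1, arrange the gates in layers $0,\dots,D$. Layer 0 consists of one gate, of value 1. Each later gate $k$ is a quadratic form $q_k$ in the gates of the preceding layer, and is a sum of at most two terms $\pm x_ax_b$.

Precede layer 0 by $J$ layers of one gate each, with $q_k$ the square of the preceding gate for every gate after the first, up to and including layer 0. Let $n$ be the total number of gates, and let $x_1$ belong to the first. Put $\kappa=1/(12n)$ and

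$$H(x)=\sum_{k>1}x_kq_k(x),\qquad F(x)=\kappa H(x)+\kappa x_1-\tfrac12|x|^2-|x|^4.$$

Then $-\nabla^2F\succeq(1-|x|+4|x|^2)I\succeq\frac12I$. So the unconstrained maximizer $x$ has $|x|\le2\kappa$.

Put $\beta=\kappa/(1+4|x|^2)$ and $X=\beta x$. Then $|X|\le1/(8n)$, and stationarity reads

$$X_k=q_k(X)+\sum_lX_l\,\partial_kq_l(X),\qquad\text{with } q_1=\beta^2.\tag{10}$$

Let $\mu_j$ be the largest $|X_k|$ in layer $j$. The sum in (10) has modulus at most $4n\mu_{j+1}\mu_j\le\mu_j/2$. Hence $\mu_j\le4\mu_{j-1}^2$, and the coordinate $\zeta$ of layer 0 satisfies $|\zeta|\le2^{-2^J}$.

Also $\zeta\ne0$. In a layer with one gate, the sum in (10) is a multiple of $X_k$. A zero would therefore propagate backward and give $\beta=0$.

For a gate $k$ in layer $j\ge0$, compare $X_k/\zeta^{2^j}$ with the integer value of that gate. Both have modulus at most $B=4^{2^D}$. By (10), the largest difference $e_j$ in layer $j$ satisfies

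$$e_0=0,\qquad e_j\le4B(e_{j-1}+n|\zeta|).$$

Hence $e_D\le n|\zeta|(8B)^D$, which is less than 1 for a suitable $J$ of polynomial size. The output coordinate of $x$ thus has the sign of $V$. The constraint that this coordinate be nonnegative is binding at the constrained optimum exactly when $V<0$. ∎

**Corollary 8.1:** Fix $d\ge4$ and $m\ge1$. For programs $(P)$ with rational data that are promised to be concave and to have a unique optimal solution, finding the binding constraints is equivalent to PosSLP under polynomial-time Turing reductions.

Whether Theorem 7 remains true when $m$ is part of the input is not settled here, even for linear constraints.

## References

1. Allender, E., Bürgisser, P., Kjeldgaard-Pedersen, J. and Miltersen, P. B., "On the Complexity of Numerical Analysis," *SIAM Journal on Computing*, Vol. 38 (2009), pp. 1987-2006.
2. Barvinok, A. I., "Feasibility Testing for Systems of Real Quadratic Equations," *Discrete and Computational Geometry*, Vol. 10 (1993), pp. 1-13.
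3. Bruna, J., Nagel, A. and Wainger, S., "Convex Hypersurfaces and Fourier Transforms," *Annals of Mathematics*, Vol. 127 (1988), pp. 333-365.
4. Etessami, K., Stewart, A. and Yannakakis, M., "Polynomial Time Algorithms for Multi-type Branching Processes and Stochastic Context-Free Grammars," *Proceedings of the 44th ACM Symposium on Theory of Computing*, 2012, pp. 579-588.
5. Geoffrion, A. M., "Strictly Concave Parametric Programming, Part I: Basic Theory," *Management Science*, Vol. 13 (1966), pp. 244-253.
6. Grigoriev, D. and Pasechnik, D. V., "Polynomial-Time Computing over Quadratic Maps I: Sampling in Real Algebraic Sets," *Computational Complexity*, Vol. 14 (2005), pp. 20-52.
7. Grötschel, M., Lovász, L. and Schrijver, A., *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin, 1988.
8. Kempf, G. and Ness, L., "The Length of Vectors in Representation Spaces," in *Algebraic Geometry*, Lecture Notes in Mathematics 732, Springer, Berlin, 1979, pp. 233-243.
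9. Leykin, A., Verschelde, J. and Zhao, A., "Newton's Method with Deflation for Isolated Singularities of Polynomial Systems," *Theoretical Computer Science*, Vol. 359 (2006), pp. 111-122.
10. Nesterov, Yu. and Nemirovskii, A., *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, 1994.
11. Renegar, J., "On the Worst-Case Arithmetic Complexity of Approximating Zeros of Polynomials," *Journal of Complexity*, Vol. 3 (1987), pp. 90-113.
12. —, "On the Computational Complexity and Geometry of the First-Order Theory of the Reals, Parts I-III," *Journal of Symbolic Computation*, Vol. 13 (1992), pp. 255-352.
13. —, "On the Computational Complexity of Approximating Solutions for Real Algebraic Formulae," *SIAM Journal on Computing*, Vol. 21 (1992), pp. 1008-1025.
14. Robinson, S. M., "A Quadratically-Convergent Algorithm for General Nonlinear Programming Problems," *Mathematical Programming*, Vol. 3 (1972), pp. 145-156.
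15. Schulz, H., "Convex Hypersurfaces of Finite Type and the Asymptotics of Their Fourier Transforms," *Indiana University Mathematics Journal*, Vol. 40 (1991), pp. 1267-1275.
16. Slot, L., Steurer, D. and Wiedmer, M., "Hesse's Redemption: Efficient Convex Polynomial Programming," arXiv:2511.03440, 2025.
17. Vavasis, S. A. and Ye, Y., "A Primal-Dual Interior Point Method Whose Running Time Depends Only on the Constraint Matrix," *Mathematical Programming*, Vol. 74 (1996), pp. 79-120.
18. Ye, Y., "Combining Binary Search and Newton's Method to Compute Real Roots for a Class of Real Functions," *Journal of Complexity*, Vol. 10 (1994), pp. 271-280.
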